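# Constant-factor noise tolerance from margin-based label queries under regular instance distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner that requests a label with probability $b/(b+|\text{margin}|)$ is usually viewed as a cheap imitation of its fully supervised counterpart. We show that it can be more accurate. We consider homogeneous halfspaces and *regular* instance distributions, a class containing all isotropic log-concave laws and some heavy-tailed ones. Suppose that fourth moments are bounded and that a fixed halfspace errs with probability at most $\nu$ at each round. Then the D-ADA algorithm of Zhai et al. has limiting mistake rate $O(\nu)$ without any tuning. Its supervised version has no such guarantee, even on Gaussian instances. We also characterize the nonincreasing query functions for which every rest point of the expected hinge update is a constant-factor approximation: they are those decaying between $1/z^2$ and $1/z$. Finally, for regular instances with arbitrary, adaptively chosen labels, we give a variant that runs in $O(d)$ time per round. It makes $O(N+d\log T)$ expected mistakes, where $N$ is the expected number of mistakes of any fixed halfspace, and its expected number of queries exceeds this bound by at most a logarithmic factor.

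**Keywords** Online active learning · Margin-based queries · Adversarial label noise · Adaptive subgradient methods

## 1 Introduction

In online active classification, a learner predicts the label of each incoming instance and then decides whether to pay for the true label. Mistakes are counted on all rounds. A standard query rule, due to Cesa-Bianchi et al. (2006), asks for the label with probability $b/(b+|p_t|)$, where $p_t$ is the current margin. Zhai et al. (2022) add a feature-based term to this rule and combine it with the adaptive subgradient methods of Duchi et al. (2011). They bound the expected mistakes by the hinge loss of a comparator, and read the bound as convergence to the best supervised classifier. Yet their sensitivity study reports that small query ratios sometimes do better than large ones. This suggests a question: can discarding labels give these learners a guarantee that their supervised versions do not have?

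It is known that sampling by margin changes the objective. Mussmann and Liang (2018) relate uncertainty sampling to gradient descent on a smoothed zero-one loss, and Liu and Li (2023) study the equivalent loss induced by a query rule. Raj and Bach (2022) prove convergence under separability or low noise, and Cui et al. (2026) study query schedules under Gaussian design. Inverse-margin weights also appear in algorithms for Massart noise (Chandrasekaran et al., 2024). To our knowledge, none of these works gives a constant-factor guarantee for the rule above under adversarial label noise.

Such guarantees have been obtained by dedicated methods. Let OPT be the error of the best halfspace. Localization attains error $O(\mathrm{OPT})+\epsilon$ under isotropic log-concave marginals (Awasthi et al., 2017). When $\mathrm{OPT}=O(\epsilon)$, about $d/\epsilon$ instances and $d$ labels suffice, up to logarithms (Shen, 2021; see also Yan and Zhang, 2017). For a larger class that permits heavy tails, Diakonikolas et al. (2020) attain the same error from $\tilde O(d/\epsilon^4)$ examples, by non-convex gradient descent with a search over a scale parameter. They also show that convex surrogates cannot attain a constant factor (see also Ji et al., 2022). These methods use phases or a scale search, and their guarantees concern a final hypothesis under a fixed noise rate.

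Less is known when an adversary chooses the labels online. Smoothed online learning gives sublinear regret (Haghtalab et al., 2021), but not in polynomial time for halfspaces. The closest efficient guarantee we know is that of Block and Simchowitz (2022). Under a weaker distributional assumption than ours, they bound the mistakes of the Perceptron by roughly $T^{2/3}(1+N)^{1/3}$ when $N$ labels are corrupted.

We make three contributions, all for homogeneous halfspaces and the regular instance distributions of Sect. 3.1.

1. With bounded fourth moments and noise at most $\nu$ per round, the unmodified D-ADA algorithm has limiting mistake rate $O(\nu)$. On Gaussian instances, its supervised version can be worse by an arbitrarily large factor.
2. For a nonincreasing query function $\varphi$ with $\varphi(1)>0$, all rest points of the expected hinge update have error $O(\mathrm{OPT})$ if and only if $z^{-2}\lesssim\varphi(z)\lesssim z^{-1}$ for $z\ge1$.
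3. With the same margin-based query rule and a new update, the expected number of mistakes is $O(N+d\log T)$ under arbitrary adaptive labels. The algorithm needs neither $N$ nor $T$. To our knowledge, it is the first polynomial-time algorithm with this guarantee, even for Gaussian instances and with all labels revealed.

Section 2 fixes the notation. Section 3 analyzes D-ADA and general query functions, Sect. 4 treats arbitrary labels, and Sect. 5 concludes. Proofs are in the appendices.

## 2 Notation

Norms are Euclidean, $\|\boldsymbol v\|_{\boldsymbol A}^2=\boldsymbol v^\top\boldsymbol A\boldsymbol v$, and $z^+=\max\{z,0\}$. The indicator of an event $E$ is $\mathbb 1[E]$ or $\mathbb 1_E$. We set $\varphi_b(z)=b/(b+z)$ for $z\ge0$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on the regularity parameter $U$ and on the query function. We use one standard inequality.

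**Claim** (Duchi et al., 2011) *For any reals $g_1,\dots,g_T$, with $0/0=0$,*
$$\sum_{t=1}^T \frac{g_t^2}{(\sum_{k\le t}g_k^2)^{1/2}}\le2\Big(\sum_{t=1}^Tg_t^2\Big)^{1/2}.$$

## 3 Noise tolerance of margin-based queries

### 3.1 Problem definition

Let $d\ge2$ and $U\ge1$. A distribution of $\boldsymbol x\in\mathbb R^d$ is **$U$-regular** if, for every orthonormal pair $\boldsymbol n,\boldsymbol n'$, the vector $(\boldsymbol n^\top\boldsymbol x,\boldsymbol n'^\top\boldsymbol x)$ has a density $f$ such that:

- **(R1)** $f\ge1/U$ on $[-1/U,1/U]^2$;
- **(R2)** $\int(1+\xi_2^2)f(\xi_1,\xi_2)\,d\xi_2\le U$ for every $\xi_1$;
- **(R3)** $\mathbb E(\boldsymbol n^\top\boldsymbol x)^2\le U$.

Isotropic log-concave laws are regular with an absolute constant $U$ (Lovász and Vempala, 2007). Condition (R2) holds whenever $f(\xi)\le\tau(\|\xi\|)$ with $\tau$ bounded and $\int_0^\infty r^2\tau(r)\,dr<\infty$. Hence the well-behaved laws of Diakonikolas et al. (2020) are regular, and so are spherical Student laws with more than two degrees of freedom.

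At round $t$, an adversary who has seen the whole past chooses a law $\mathcal D_t$ on $\mathbb R^d\times\{-1,+1\}$ with a $U$-regular instance marginal. An example $(\boldsymbol x_t,y_t)$ is drawn from it. The learner sees $\boldsymbol x_t$, predicts the sign of $p_t=\boldsymbol w_t^\top\boldsymbol x_t$, and draws $Z_t\in\{0,1\}$ with fresh randomness. It sees $y_t$ only if $Z_t=1$. We write
$$M_T=\sum_{t\le T}\mathbb 1[y_tp_t\le0],\qquad Q_T=\sum_{t\le T}Z_t .$$

For a single law, let $\mathrm{err}(\boldsymbol w)=\Pr[y\boldsymbol w^\top\boldsymbol x\le0]$ and $\mathrm{OPT}=\inf_{\|\boldsymbol u\|=1}\mathrm{err}(\boldsymbol u)$. We write $\mathrm{err}_t$ for the error under $\mathcal D_t$.

### 3.2 Active dual averaging

D-ADA (Zhai et al., 2022) has hyperparameters $\delta,\eta,b>0$ and weights $a_t\in[0,1]$, which may depend on $\boldsymbol x_t$ and the past. It starts from $\boldsymbol w_1=\boldsymbol 0$ and $\boldsymbol H_0=\delta\boldsymbol I$. At round $t$, it queries with probability $\pi_t=\varphi_b(q_t^+)$, where
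$$q_t=|p_t|-\tfrac\eta2a_tv_t,\qquad v_t=\boldsymbol x_t^\top\boldsymbol H_{t-1}^{-1}\boldsymbol x_t .$$
It then sets $\boldsymbol g_t=-Z_t\mathbb 1[y_tp_t<1]y_t\boldsymbol x_t$ and
$$\boldsymbol H_t=\delta\boldsymbol I+\mathrm{diag}\Big(\sum_{k\le t}\boldsymbol g_k\boldsymbol g_k^\top\Big)^{1/2},\qquad\boldsymbol w_{t+1}=-\eta\boldsymbol H_t^{-1}\sum_{k\le t}\boldsymbol g_k .$$
The supervised version, called DA, takes $Z_t=1$ on every round.

### 3.3 Theoretical analysis for D-ADA

**Theorem 1** *Suppose that the instance marginals are $U$-regular, with $\mathbb E(\boldsymbol n^\top\boldsymbol x)^4\le U$ for all unit $\boldsymbol n$. Suppose also that a fixed unit vector $\boldsymbol u$ satisfies $\mathrm{err}_t(\boldsymbol u)\le\nu\le 1$ almost surely at every round. Then, for all hyperparameters, D-ADA satisfies*
$$\mathbb E[M_T]\le C\nu T+C'T^{7/8}.$$
*Here $C$ depends only on $U$ and $b$, while $C'$ may also depend on $d,\delta,\eta$. If $a_t=0$ for all $t$, then moreover $\limsup_T\mathbb E[Q_T]/T\le C\nu\log(e/\nu)$, read as $0$ when $\nu=0$.*

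**Remark 1** The mechanism is as follows. A mistake with margin $p$ is queried with probability about $b/|p|$. When used, it reduces $\|\boldsymbol w\|^2$ by an amount proportional to $|p|$. Thus all confident mistakes shrink the predictor about equally, while correct predictions in the band $|p|<1$ expand it. At equilibrium, the mass of the band is governed by the zero-one error. Localization methods obtain this band width from a schedule or a search.

**Remark 2** The proof uses the update rule only through its regret against linear losses. It does not cover the mirror descent variant of Zhai et al., since mirror descent can have linear regret on unbounded domains (Orabona and Pál, 2018).

### 3.4 Which query functions tolerate noise

Let $\varphi:[0,\infty)\to[0,1]$ be nonincreasing, with $\varphi(1)>0$. If labels are requested with probability $\varphi(|\boldsymbol w^\top\boldsymbol x|)$, the expected hinge update is
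$$F_\varphi(\boldsymbol w)=\mathbb E\big[\varphi(|\boldsymbol w^\top\boldsymbol x|)\,\mathbb 1[y\boldsymbol w^\top\boldsymbol x<1]\,y\boldsymbol x\big].$$
We call $\boldsymbol w$ a **rest point** if $F_\varphi(\boldsymbol w)=\boldsymbol 0$.

**Theorem 2** *Consider the condition*
$$\sup_{z\ge1}z\varphi(z)<\infty\qquad\text{and}\qquad\inf_{z\ge1}z^2\varphi(z)>0.\tag{1}$$

*(i) If (1) holds, then under every law with a $U$-regular marginal, every rest point satisfies $\mathrm{err}(\boldsymbol w)\le C\cdot\mathrm{OPT}$.*

*(ii) If (1) fails, then for every $K$ there is a law with standard Gaussian marginal on $\mathbb R^2$ that has a rest point with $\mathrm{err}(\boldsymbol w)>K\cdot\mathrm{OPT}$.*

**Remark 3** For $\varphi(z)=(1+z)^{-\kappa}$, condition (1) says $1\le\kappa\le2$. If the rule queries too often, a few distant corruptions keep the band too wide. If it queries too rarely, corruptions near the boundary can hide a constant error rate. Theorem 2 concerns rest points and does not assert convergence of trajectories.

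For $\varphi\equiv1$, the rest points minimize the hinge risk, and this case of part (ii) is due to Diakonikolas et al. (2020). Together with Theorem 1, it answers our opening question.

**Corollary 1** *For every $K$ and $b>0$, there is a law with standard Gaussian marginal on $\mathbb R^2$ such that, on independent draws from it and for all $\delta,\eta,(a_t)$,*
$$\lim_T\frac{\mathbb E[M_T^{\mathrm{DA}}]}T>K\,\limsup_T\frac{\mathbb E[M_T^{\text{D-ADA}}]}T .$$

**Remark 4** In particular, D-ADA does not in general converge to the minimizer of the hinge risk. This is consistent with the mistake bound of Zhai et al., which is an upper bound.

## 4 Extension to arbitrary label sequences

### 4.1 Problem setting

Theorem 1 needs a noise bound at every round, and its additive term is large. We now remove both limitations. The instance marginals remain $U$-regular, but the labels are unrestricted. The adversary may choose $y_t$ after seeing $\boldsymbol x_t$ and the learner's state, although before $Z_t$ is drawn. For a fixed unit vector $\boldsymbol u$, let
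$$N=\mathbb E\sum_{t\le T}\mathbb 1[y_t\boldsymbol u^\top\boldsymbol x_t\le0].$$

### 4.2 A self-scaling algorithm

Algorithm 1 keeps the query rule and makes the mechanism of Remark 1 explicit. The norm of the predictor grows steadily and is cut by a fixed factor after each observed confident mistake. Observed mistakes inside the band correct its direction. Adapting a query band to observed mistakes goes back to Dasgupta et al. (2009), who halve a threshold in the noiseless case. Here the band can also widen again.

> **Algorithm 1: Self-scaling active Perceptron**
>
> **Input:** $b>0$ and $\eta,\lambda\in(0,1/2]$. Let $\boldsymbol w_1$ be any fixed unit vector.
>
> **for** $t=1,2,\dots$ **do**
> 1. Observe $\boldsymbol x_t$ and predict the sign of $p_t=\boldsymbol w_t^\top\boldsymbol x_t$.
> 2. Draw $Z_t$ with $\Pr[Z_t=1]=b/(b+|p_t|)$. If $Z_t=1$, query $y_t$.
> 3. *Correct:* if $Z_t=1$ and $-1<y_tp_t\le0$, set $\boldsymbol w_{t+1}=\boldsymbol w_t+\eta y_t\boldsymbol x_t$.
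> 4. *Shrink:* if $Z_t=1$ and $y_tp_t\le-1$, set $\boldsymbol w_{t+1}=(1-\lambda)\boldsymbol w_t$.
> 5. *Grow:* in all other cases, set $\boldsymbol w_{t+1}=\boldsymbol w_t+\lambda\boldsymbol w_t/\|\boldsymbol w_t\|$.

Almost surely, $\boldsymbol w_t\ne\boldsymbol 0$ for all $t$. Each round takes $O(d)$ time and memory.

### 4.3 Theoretical analysis for Algorithm 1

**Theorem 3** *There are positive constants $\epsilon_1,\epsilon_2,C$, depending only on $U$ and $b$, with the following property. Run Algorithm 1 with $\eta=\epsilon_2/d$ and $\lambda=\epsilon_1\eta$, on $U$-regular instance marginals with arbitrary labels. For every fixed unit vector $\boldsymbol u$ and every $T\ge2$, writing $\Lambda=N+d\log T$, we have*
$$\mathbb E[M_T]\le C\Lambda,\qquad\mathbb E[Q_T]\le C\Lambda\log(e+T/\Lambda).$$

**Remark 5** The additive term has the right order for $T\ge d^2$. Even with noiseless Gaussian data and all labels, the error after $t\ge d$ examples is $\Omega(d/t)$ for a random target (Long, 1995).

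**Remark 6** For i.i.d. data, a uniformly chosen iterate has expected error at most $C(\mathrm{OPT}+d\log T/T)$. Expected error $O(\mathrm{OPT})+\epsilon$ therefore needs $O((d/\epsilon)\log(d/\epsilon))$ instances. If $\mathrm{OPT}\le\epsilon\le1/2$, it needs $O(d\log(d/\epsilon)\log(1/\epsilon))$ labels in expectation. For the class of Diakonikolas et al. (2020), this improves the sample size from $\tilde O(d/\epsilon^4)$. It also extends the near-optimal rates of Shen (2021), in expectation, beyond log-concave marginals.

## 5 Conclusion

Under regular instance distributions, margin-based queries give hinge-loss learning a constant-factor tolerance to label noise that full supervision lacks. We characterized the monotone query functions with this property at their rest points. We also turned the mechanism into an algorithm that handles arbitrary labels with an $O(d\log T)$ additive term.

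Our constants are not optimized, the comparator is fixed in advance, and we report no experiments. Sparse bag-of-words data are not regular, so the results do not directly explain the experiments of Zhai et al. Extensions to such data, to halfspaces with a bias, and to multiclass prediction remain open.

## Appendix A: Basic estimates

Fix a law with a $U$-regular marginal, a unit vector $\boldsymbol u$, a number $\nu\ge\mathrm{err}(\boldsymbol u)$, and a vector $\boldsymbol w$. Put
$$\rho=\|\boldsymbol w\|,\qquad h=\frac1{1+\rho},\qquad\boldsymbol n=\boldsymbol w/\rho,$$
taking $\boldsymbol n=\boldsymbol u$ if $\boldsymbol w=\boldsymbol 0$. Write $\boldsymbol u=\boldsymbol n\cos\theta+\boldsymbol n'\sin\theta$, with $\theta\in[0,\pi]$ and $\boldsymbol n'$ a unit vector orthogonal to $\boldsymbol n$. Define
$$\xi=(\xi_1,\xi_2)=(\boldsymbol n^\top\boldsymbol x,\boldsymbol n'^\top\boldsymbol x),\qquad p=\rho\xi_1,\qquad s=\boldsymbol u^\top\boldsymbol x,\qquad\chi=\mathbb 1[ys\le0].$$
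The *band* is $B=\{|p|<1\}$ and the *wedge* is $W=\{\xi_1s<0\}$. By (R2), every unit projection of $\boldsymbol x$ has density at most $U$.

**Lemma 1**

*(a) $\Pr[B]\le Ch$, $\ \mathbb E[\|\xi\|^2\mathbb 1_B]\le Ch$, and $\mathbb E[\|\boldsymbol x\|^2\mathbb 1_B]\le Cdh$.*

*(b) For every measurable $g\ge0$, $\ \mathbb E[g(|\xi_1|)\mathbb 1_W]\ge c\int_0^{\theta/(\pi U)}g$.*

*(c) $\theta\le C(\mathrm{err}(\boldsymbol w)+\nu)$. If $\boldsymbol w\ne\boldsymbol 0$, then also $\mathrm{err}(\boldsymbol w)\le C\theta+\nu$.*

*(d) If $\boldsymbol w\ne\boldsymbol 0$, then*
$$\mathbb E\big[|p|^{-1}\mathbb 1[yp\le-1]\big]\ge\frac1\rho\Big(c\log\frac{c\,\theta}{\nu+1/\rho}-1\Big).$$

*(e) $\mathbb E\,\varphi_b(|p|)\le Ch\log(e/h)$.*

*Proof* (a) For $\rho<1$, use (R3) and $h\ge1/2$. For $\rho\ge1$, the band is $|\xi_1|<1/\rho\le1$. By (R2), its probability is at most $2U/\rho$, and so is the second moment on it of any unit projection orthogonal to $\boldsymbol n$. Sum over an orthonormal basis containing $\boldsymbol n$, using $\xi_1^2\le1$ on $B$.

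(b) Consider the rectangle $0<\xi_1<\theta/(\pi U)$, $-1/U\le\xi_2\le-1/(2U)$. On it $s<0$. This is immediate for $\theta\ge\pi/2$, and follows from $\sin\theta\ge2\theta/\pi$ otherwise. So the rectangle lies in $W$, and (R1) applies.

(c) Part (b) gives $\Pr[W]\ge c\theta$. If $0<\theta\le\pi/4$, then $W\subseteq\{|\xi_1|<\tau|\xi_2|\}$ with $\tau=\tan\theta$. By (R2),
$$\Pr[W]\le\int U\min\{1,\tau^2/\xi_1^2\}\,d\xi_1=4U\tau .$$
Hence $\Pr[W]\le C\theta$ for all $\theta$. Finally, $|\mathrm{err}(\boldsymbol w)-\Pr[W]|\le\nu$ for $\boldsymbol w\ne\boldsymbol 0$, and $\mathrm{err}(\boldsymbol 0)=1$.

(d) Put $\ell=\nu+1/\rho$. On $W\cap\{|\xi_1|\ge\ell,\ \chi=0\}$ we have $yp\le-1$. So $\rho$ times the left side is at least
$$\mathbb E\big[|\xi_1|^{-1}\mathbb 1[|\xi_1|\ge\ell]\mathbb 1_W\big]-\nu/\ell .$$
Apply (b) and $\nu/\ell\le1$.

(e) The expectation is at most $2U\int_0^1\varphi_b(\rho z)\,dz+\varphi_b(\rho)$. ∎

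**Lemma 2** *If $\sup_zz\varphi(z)<\infty$ and $\nu\le c$, then*
$$\boldsymbol u^\top F_\varphi(\boldsymbol w)\ge ch^2-C\nu^2+(ch-C\nu)\sin\theta .$$

*Proof* Abbreviate $\varphi(|p|)$ to $\varphi$. Considering $\chi=0$ and $\chi=1$ separately gives
$$\boldsymbol u^\top F_\varphi(\boldsymbol w)\ge\varphi(1)\,\mathbb E[|s|\mathbb 1_B]-2\,\mathbb E[\varphi|s|\chi].\tag{2}$$

The rectangle $|\xi_1|\le h/U$, $|\xi_2|\le1/U$ lies in $B$. By symmetry, the Lebesgue average of $|s|$ over it is at least
$$\frac{\max\{h|\cos\theta|,\sin\theta\}}{2U}\ge\frac{h+\sin\theta}{8U}.$$
So (R1) gives $\mathbb E[|s|\mathbb 1_B]\ge ch(h+\sin\theta)$.

For the second term of (2), use $|s|\le|\xi_1|+|\xi_2|\sin\theta$ and $\varphi\le C/(1+|p|)$. If $\rho\ge1$, then $\mathbb E[\varphi|\xi_1|\chi]\le C\nu h$. If $\rho<1$, the same expectation is at most $\sqrt{U\nu}\le C\sqrt\nu\,h^2$. Next, (R2) and (R3) give $\mathbb E[\varphi^2\xi_2^2]\le\min\{U,C/\rho\}\le Ch$. By Cauchy–Schwarz, $\mathbb E[\varphi|\xi_2|\chi]\le C\sqrt{\nu h}$. Therefore
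$$\boldsymbol u^\top F_\varphi(\boldsymbol w)\ge ch^2+ch\sin\theta-C\big(\nu h+\sqrt\nu\,h^2+\sqrt{\nu h}\sin\theta\big).$$
The term $\sqrt\nu\,h^2$ is absorbed when $\nu$ is small. For the other two, use $\nu h\le\epsilon h^2+\nu^2/\epsilon$ and $\sqrt{\nu h}\le\epsilon h+\nu/\epsilon$ with a small constant $\epsilon$. ∎

## Appendix B: Proof of Theorem 1

We may assume $\nu\le c$, since otherwise both claims are trivial. Write $F=F_{\varphi_b}$ and $\beta=\varphi_b(1)$.

**A one-round inequality.** We claim that if $\alpha>0$ and $\alpha\nu\le c_0$, for a small constant $c_0$, then every $\boldsymbol w$ satisfies
$$(\alpha\boldsymbol u-\boldsymbol w)^\top F(\boldsymbol w)\ge\tfrac\beta2\,\mathrm{err}(\boldsymbol w)+h-C(\nu+1/\alpha).\tag{3}$$
The quantity $-\varphi_b(|p|)\mathbb 1[yp<1]yp$ is at least $\beta$ if $yp\le-1$, is at least $-1$ on $B$, and is zero otherwise. Thus
$$-\boldsymbol w^\top F(\boldsymbol w)\ge\beta\,\mathrm{err}(\boldsymbol w)-2\Pr[B].$$
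By Lemmas 1(a) and 2, the left side of (3) is at least
$$\beta\,\mathrm{err}(\boldsymbol w)+(c\alpha h^2-Ch)-C\alpha\nu^2-C\alpha\nu\theta .$$
By Lemma 1(c), the last term has magnitude at most $\frac\beta2(\mathrm{err}(\boldsymbol w)+\nu)$ when $c_0$ is small. Also $\alpha\nu^2\le c_0\nu$ and $c\alpha h^2-Ch\ge h-C/\alpha$. This proves (3).

**Regret.** Let $V=\sum_{t\le T}\|\boldsymbol g_t\|^2_{\boldsymbol H_{t-1}^{-1}}$ and $\Psi_t=\frac\eta2\|\sum_{k\le t}\boldsymbol g_k\|^2_{\boldsymbol H_t^{-1}}$. Since $\boldsymbol H_t\succeq\boldsymbol H_{t-1}$,
$$\Psi_t\le\Psi_{t-1}-\boldsymbol g_t^\top\boldsymbol w_t+\tfrac\eta2\|\boldsymbol g_t\|^2_{\boldsymbol H_{t-1}^{-1}} .$$
Summing and applying Young's inequality gives the usual dual averaging bound: for every $\boldsymbol w^*$,
$$\sum_{t\le T}\boldsymbol g_t^\top(\boldsymbol w_t-\boldsymbol w^*)\le\frac{\|\boldsymbol w^*\|^2_{\boldsymbol H_T}}{2\eta}+\frac\eta2V.\tag{4}$$

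Replacing $\boldsymbol H_{t-1}$ by $\boldsymbol H_t$ in $V$ leaves a telescoping remainder in each coordinate. The Claim therefore gives
$$V\le\sum_{i=1}^d\Big(2\big(\textstyle\sum_tx_{t,i}^2\big)^{1/2}+\delta^{-1}\max_tx_{t,i}^2\Big).$$
By the moment assumptions, $\mathbb EV\le d(2+1/\delta)\sqrt{UT}$ and $\mathbb E\|\boldsymbol u\|^2_{\boldsymbol H_T}\le\delta+\sqrt{UT}$.

**The feature-based term.** Put $\Delta_t=(\pi_t-\varphi_b(|p_t|))\mathbb 1[y_tp_t<1]$. Since $0\le|p_t|-q_t^+\le\eta v_t/2$, we have
$$0\le\Delta_t\le\min\Big\{1,\ \frac\eta{2b}\pi_tv_t\mathbb 1[y_tp_t<1]\Big\}.$$
It follows that $\mathbb E\sum_t\Delta_t^2\le\frac\eta{2b}\mathbb EV$. Let $\mathbb E_t$ denote expectation given the past, and let $F_t$ be $F$ under $\mathcal D_t$. Then
$$\mathbb E_t[\boldsymbol g_t^\top(\boldsymbol w_t-\alpha\boldsymbol u)]\ge(\alpha\boldsymbol u-\boldsymbol w_t)^\top F_t(\boldsymbol w_t)-\mathbb E_t\big[\Delta_t(\alpha|\boldsymbol u^\top\boldsymbol x_t|+1)\big].$$
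By Cauchy–Schwarz and (R3), the subtracted terms have total expectation at most $C'(\alpha+1)T^{3/4}$.

**Conclusion.** Combine this with (3) and with (4) for $\boldsymbol w^*=\alpha\boldsymbol u$. Writing $h_t=1/(1+\|\boldsymbol w_t\|)$,
$$\tfrac\beta2\mathbb E[M_T]+\sum_t\mathbb Eh_t\le C(\nu+1/\alpha)T+C'\big((\alpha^2+1)\sqrt T+(\alpha+1)T^{3/4}\big).$$
Taking $\alpha=\min\{c_0/\nu,T^{1/8}\}$ bounds the right side by $C\nu T+C'T^{7/8}$.

If $a_t\equiv0$, let $\bar h=T^{-1}\sum_t\mathbb Eh_t$. The function $z\log(e/z)$ is concave and increasing on $(0,1]$. So Lemma 1(e) gives
$$\mathbb E[Q_T]\le CT\,\bar h\log(e/\bar h),\tag{5}$$
and the query bound follows. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Part (i).** Let $\boldsymbol w$ be a rest point, let $\boldsymbol u$ be any unit vector, and put $\nu=\mathrm{err}(\boldsymbol u)$. It suffices to prove $\mathrm{err}(\boldsymbol w)\le C\nu$, and we may assume that $\nu$ is small.

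Since $\boldsymbol u^\top F_\varphi(\boldsymbol w)=0$, Lemma 2 forces $h\le C\nu$. Hence $\rho\ge1$ and $1/\rho\le C\nu$. Since $\boldsymbol w^\top F_\varphi(\boldsymbol w)=0$, the second condition in (1) gives
$$c\,\mathbb E\big[|p|^{-1}\mathbb 1[yp\le-1]\big]\le\mathbb E\big[\varphi(|p|)\,|p|\,\mathbb 1[yp<0]\big]\le\Pr[B]\le C/\rho .$$
Lemma 1(d) now yields $\theta\le C(\nu+1/\rho)\le C\nu$, and Lemma 1(c) finishes the proof.

**Part (ii).** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$. Take $\boldsymbol w=(\rho,0)$ with $\rho>2$, and $\boldsymbol u\propto(1,\tau)$ with $0<\tau\le1$. We specify the labels through
$$\psi(\boldsymbol x)=\Pr[y\ne\mathrm{sgn}(x_1)\mid\boldsymbol x],\qquad\psi(-\boldsymbol x)=\psi(\boldsymbol x).$$
From now on, all sets and integrals are restricted to $x_1>0$. In particular, $W=\{0<x_1<-\tau x_2\}$.

Put $\omega=\varphi(p)(1+\mathbb 1[p<1])$. Then $\boldsymbol w$ is a rest point exactly when
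$$\int\psi\,\omega\,x_2\,d\gamma=0,\qquad\int\psi\,\omega\,x_1\,d\gamma=A:=\int\varphi(p)\mathbb 1[p<1]x_1\,d\gamma .\tag{6}$$
Here $c\rho^{-2}\le A\le\rho^{-2}$. Moreover,
$$\nu:=\mathrm{err}(\boldsymbol u)=2\int|\psi-\mathbb 1_W|\,d\gamma,\qquad\mathrm{err}(\boldsymbol w)\ge\tau/4-\nu .$$
It therefore suffices to solve (6) with $\nu\le C\tau/L$, for arbitrarily large $L$.

*Case 1: $\limsup_{z\to\infty}z\varphi(z)=\infty$.* Let $\tau=\epsilon/\rho$, where $\epsilon<1$ is sufficiently small in terms of $L$ and $\varphi(1)$. Choose $\rho$ large with $\rho\varphi(\rho)\ge L/\epsilon$. Put
$$B_1=\{p<1,\ x_2>L\},\qquad B_2=\{\tfrac12<x_1<1,\ |x_2|<1\},\qquad\psi=\mathbb 1_W+\mu_1\mathbb 1_{B_1}+\mu_2\mathbb 1_{B_2}.$$
The three sets are disjoint. By symmetry, $B_2$ does not contribute to the first equation of (6).

We have $\int_W\omega|x_2|\,d\gamma\le2\tau$ and $\int_{B_1}\omega x_2\,d\gamma\ge\varphi(1)L\gamma(B_1)$. Also $\rho\gamma(B_1)$ is bounded below in terms of $L$. For small $\epsilon$, the first equation therefore has a solution $\mu_1\in[0,1]$, and it satisfies $\mu_1\gamma(B_1)\le C\tau/L$.

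The contributions of $W$ and $B_1$ to the second equation total at most $2\tau^2+C\tau/\rho\le C\epsilon\rho^{-2}\le A$. Since $\int_{B_2}\omega x_1\,d\gamma\ge c\varphi(\rho)$, that equation has a solution
$$0\le\mu_2\le\frac{C}{\rho^2\varphi(\rho)}\le\frac{C\tau}L\le1 .$$
Thus $\nu\le C\tau/L$.

*Case 2: $\liminf_{z\to\infty}z^2\varphi(z)=0$.* Let $\tau=1$. Choose $R>2$ with $R^2\varphi(R)\le\epsilon/L^2$, for a small constant $\epsilon$, and set $\rho=LR$. Put
$$W'=W\cap\{p\ge R\},\qquad B_1=\{p<1,\ x_2>1\},\qquad B_2=\{p<1,\ |x_2|<1\},$$
and $\psi=\mathbb 1_{W'}+\mu_1\mathbb 1_{B_1}+\mu_2\mathbb 1_{B_2}$.

The contribution of $W'$ to each equation has magnitude at most $C\varphi(R)\le C\epsilon\rho^{-2}$. Since $\int_{B_1}\omega x_2\,d\gamma\ge c/\rho$, the first equation has a solution $0\le\mu_1\le C\epsilon$. Then $W'$ and $B_1$ contribute at most $C\epsilon A\le A$ to the second. Because
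$$\int_{B_2}\omega x_1\,d\gamma=2A\Pr[|x_2|<1]>A,$$
the second equation has a solution $\mu_2\in[0,1]$. Finally, $\psi=\mathbb 1_W$ wherever $p\ge R$. Hence $\nu\le\Pr[|x_1|<1/L]\le1/L$.

By monotonicity of $\varphi$, one of the two cases applies whenever (1) fails. ∎

**Proof of Corollary 1** Apply Case 1 with $\varphi\equiv1$. Then $\boldsymbol w$ minimizes the convex risk $\mathcal L(\boldsymbol w')=\mathbb E(1-y\boldsymbol w'^\top\boldsymbol x)^+$.

This minimizer is unique. Indeed, $y=+1$ near the open segment $\{p=1,\ |x_2|<1\}$. For any $\boldsymbol w'\ne\boldsymbol w$, there is an open set near this segment on which $\boldsymbol w^\top\boldsymbol x$ and $\boldsymbol w'^\top\boldsymbol x$ lie strictly on opposite sides of $1$. So $\mathcal L$ is not affine between $\boldsymbol w$ and $\boldsymbol w'$.

For DA, inequality (4) and convexity give $\sum_t\mathbb E[\mathcal L(\boldsymbol w_t)-\mathcal L(\boldsymbol w)]=O(\sqrt T)$. By uniqueness and convexity, the expected fraction of iterates outside any neighborhood of $\boldsymbol w$ tends to zero. Since $\mathrm{err}$ is continuous at $\boldsymbol w$, the mistake rate of DA tends to $\mathrm{err}(\boldsymbol w)\ge\tau/4-C\tau/L$. By Theorem 1, the limiting rate of D-ADA is at most $C\tau/L$. Take $L$ large. ∎

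## Appendix D: Proof of Theorem 3

For $\boldsymbol w\ne\boldsymbol 0$, put $\sigma=\boldsymbol u^\top\boldsymbol w$. Let $r=\|\boldsymbol w-\sigma^+\boldsymbol u\|$ be the distance from $\boldsymbol w$ to the ray spanned by $\boldsymbol u$. Then $\rho\theta/\pi\le r\le\rho\theta$. Define
$$S=\sqrt{1+r^2},\qquad\Phi(\boldsymbol w)=S-\operatorname{arsinh}\sigma .$$
Let $\Delta\Phi$ be the change in $\Phi$ over one round, and let $\nu=\mathrm{err}(\boldsymbol u)$ under that round's law. We show that, whatever the value of $\nu$,
$$\mathbb E[\Delta\Phi]/\lambda\le-(h+\theta)/32+C\nu .\tag{7}$$
The constants are fixed in the following order: two thresholds $z_0\le1\le z_1$, then $\epsilon_1$, then $\epsilon_2$.

**Growth and shrinkage.** Multiplying $\boldsymbol w$ by $k>0$ multiplies both $r$ and $\sigma$ by $k$. It changes $\operatorname{arsinh}\sigma$ by at most $|\log k|$, and by at most $|(k-1)\sigma|$.

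A growth step increases $S$ by at most $\lambda r/\rho\le\lambda\theta$. It changes $\operatorname{arsinh}\sigma$ by at most $\min\{\lambda,\lambda/\rho\}\le2\lambda h$. If $\theta\le1$, then $\sigma$ increases by at least $\lambda/2$, so $\operatorname{arsinh}\sigma$ increases by at least $\lambda h/4$. Hence, on a growth step,
$$\Delta\Phi\le\lambda(\theta+2h),\qquad\text{and}\qquad\Delta\Phi\le\lambda(\theta-h/4)\ \text{ if }\theta\le1.\tag{8}$$

A shrink step does not increase $S$, and it decreases $S$ by at least $0.4\lambda r$ if $r\ge1$. It changes $\operatorname{arsinh}\sigma$ by at most $2\lambda$. Hence, on a shrink step,
$$\Delta\Phi\le2\lambda,\qquad\text{and}\qquad\Delta\Phi\le-\lambda r/5\ \text{ if }r\ge10.\tag{9}$$

Let $\lambda J$ be the contribution of these two kinds of step to $\mathbb E[\Delta\Phi]$. Shrinking has probability at most $\mathrm{err}(\boldsymbol w)$, and growth has probability at least $1-\mathrm{err}(\boldsymbol w)$. By Lemma 1(c),
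$$J\le C(\theta+h+\nu).\tag{10}$$

**Corrections.** After a correction, the distance to the ray is at most $\|\boldsymbol w+\eta y\boldsymbol x-\sigma^+\boldsymbol u\|$. By concavity of the square root,
$$\Delta S\le\frac{\eta\,y\,\boldsymbol x^\top(\boldsymbol w-\sigma^+\boldsymbol u)}S+\frac{\eta^2}2\|\boldsymbol x\|^2 .$$

If $\chi=0$, the first term is at most $-\eta|p|/S$, and $\sigma$ increases by $\eta|s|$. If in addition $\rho<1$, then $\operatorname{arsinh}\sigma$ increases by at least $\eta\min\{|s|,1\}/3$.

If $\chi=1$, the first term is at most $\eta\|\xi\|$, because $\boldsymbol w-\sigma^+\boldsymbol u$ has norm $r\le S$ and lies in the span of $\boldsymbol n$ and $\boldsymbol n'$. Also $\operatorname{arsinh}\sigma$ decreases by at most $\eta\|\xi\|$.

Define
$$\Gamma=\frac{|p|}S+\frac{\mathbb 1[\rho<1]\min\{|s|,1\}}3,\qquad G=\mathbb E[\Gamma\,\mathbb 1_{W\cap B}]\ge0 .$$
On $B$ we have $\Gamma\le2$, and the query probability is at least $\varphi_b(1)$. Corrections occur only on $B$, and a queried example in $W\cap B$ with $\chi=0$ causes one. By Lemma 1(a) and Cauchy–Schwarz, corrections contribute at most
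$$-c\eta G+C\eta\big(\nu+\sqrt{\nu h}+\eta dh\big)$$
to $\mathbb E[\Delta\Phi]$.

Recall that $\lambda=\epsilon_1\eta$ and $\eta d=\epsilon_2$. For any $\epsilon_1$, a sufficiently small $\epsilon_2$ and the AM–GM inequality give
$$\mathbb E[\Delta\Phi]/\lambda\le J-\frac{c\,G}{\epsilon_1}+\frac h{16}+C_{\epsilon_1}\nu,\tag{11}$$
where $c$ does not depend on $\epsilon_1$. We now distinguish three cases.

*Case A: $\theta\le z_0h$.* By (8), (9) and Lemma 1(c),
$$J\le\theta-h/4+3\,\mathrm{err}(\boldsymbol w)\le-h/4+C\theta+3\nu .$$
Choose $z_0\le1$ so that $C\theta\le h/8$. Then (11) gives (7), since $\theta\le h$.

*Case B: $\theta>z_1h$.* For large $z_1$, this implies $\rho\ge1$ and $r\ge z_1/(2\pi)\ge10$.

If $\nu\ge\theta/z_1$, then $\theta+h\le2z_1\nu$, and (7) follows from (10) and (11).

Otherwise, $\nu+1/\rho\le3\theta/z_1$. For $|p|\ge1$ we have $\varphi_b(|p|)\ge\varphi_b(1)/|p|$. So by Lemma 1(d), the probability of shrinking is at least $c(c\log(cz_1)-1)/\rho$. Choose $z_1$ so that this is at least $30\pi/\rho$. Using $r\ge\rho\theta/\pi$ in (9), together with (8), we obtain
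$$J\le\theta+2h-6\theta\le-3\theta .$$
Again (11) gives (7).

*Case C: $z_0h<\theta\le z_1h$.* We first show that $G\ge c_*h$, where $c_*>0$ depends only on $U,z_0,z_1$. Put $\ell=z_0h/(\pi U)$. Then $\ell<\theta/(\pi U)$ and $\{|\xi_1|\le\ell\}\subseteq B$.

If $\rho\ge1$, then $S\le1+z_1$ and $\rho h\ge1/2$. Lemma 1(b) gives
$$G\ge\frac{c\rho\ell^2}{1+z_1}\ge c_*h .$$

If $\rho<1$, then $\ell\ge z_0/(2\pi U)$. Lemma 1(b) gives $\Pr[W\cap B]\ge m$, for a constant $m\in(0,1]$ depending only on $U$ and $z_0$. Since $\Pr[|s|\le m/(4U)]\le m/2$, we get $G\ge m^2/(24U)\ge c_*h$.

By (10), $J\le C(1+z_1)h+C\nu$. Choose $\epsilon_1$ so small that
$$cc_*/\epsilon_1\ge(C+1)(1+z_1)+1 .$$
The right side of (11) is then at most $-(1+z_1)h+C\nu\le-(h+\theta)+C\nu$. This completes the proof of (7).

**Summation.** We have $\Phi(\boldsymbol w_1)\le3$ and $-\Phi(\boldsymbol w)\le\log(1+2\|\boldsymbol w\|)$. By (R3),
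$$\mathbb E\|\boldsymbol w_{T+1}\|\le1+T\big(\lambda+\eta\sqrt{Ud}\big)\le CT .$$
Apply (7) conditionally on the past at each round, sum over $t$, and use Jensen's inequality. Since $1/\lambda=d/(\epsilon_1\epsilon_2)$,
$$\sum_{t\le T}\mathbb E[h_t+\theta_t]\le C(N+d\log T)=C\Lambda .$$
Lemma 1(c) now gives $\mathbb E[M_T]\le C\Lambda$. Inequality (5) holds for this algorithm too, and $\bar h\le\min\{1,C\Lambda/T\}$. Hence $\mathbb E[Q_T]\le C\Lambda\log(e+T/\Lambda)$. ∎
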